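\documentclass[10pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\X{\mathsf{X}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\W{\mathcal{W}}
\def\V{\mathcal{V}}
\def\A{\mathcal{A}}
\def\d{\mathrm{d}}
\def\1{\mathbf{1}}
\def\Id{\mathrm{Id}}
\def\eps{\varepsilon}

\begin{document}

\title[Error estimation for SMC algorithms]{Error estimation for Sequential Monte Carlo algorithms: what the backward weights determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how much of the Monte Carlo error of a particle filter or smoother can be computed from the run that produced it. Existing single-run methods estimate the variance of this error. We show that the backward weights determine a part of the error itself, and we identify that part exactly. An online and parameter free reweighting of the output of the bootstrap filter, with positive weights and unbiased likelihood estimates, reduces each term of the asymptotic variance to its component in the null space of the transition kernel. A local asymptotic minimax bound shows that no estimator based on the backward weights does better. For injective kernels, which include Gaussian autoregressions, the whole error made after initialization is recovered up to $o(N^{-1/2})$. These results require only transition densities and bounded positive potentials. Under strong mixing we also prove bounds that are uniform in time. For analytic models on a torus, they show that a variant of the method has a long-run error that is exponentially small in a power of $N$.
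\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Sequential Monte Carlo (SMC) algorithms are the standard way of computing posterior distributions and likelihoods in \emph{Hidden Markov Models} (HMM). They propagate $N$ random particles by alternating resampling and simulation of the dynamics, see \cite{DM04}. Their output is random, and a user who has run the algorithm once would like to know how far the result is from the exact value.

The classical answer is a \emph{Central Limit Theorem} (CLT) with an intractable variance. Chan and Lai \cite{CL13} showed that this variance can be estimated from the genealogy of a single run, and their method has been developed in \cite{LW18,OD19,DG21,MO23,Ext26}. Janati El Idrissi, Le Corff and Petetin \cite{JLP} replaced the genealogy by the \emph{backward weights}. This gave them more stable estimators for the filter and the first variance estimator for the \emph{Forward Filtering Backward Smoothing} (FFBS) algorithm. All these methods describe the law of the error. None of them says whether the estimate at hand is too large or too small, or by how much.

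We show that the backward weights answer this second question. Our starting point is the identity on which \cite{JLP} rests: the conditional mean of each backward weight is a known number. It is used there to prove unbiasedness. We use it as a supply of $N$ control variates for a sample of size $N$, renewed at every step. The asymptotic variance of the filter and of the FFBS has the form $\sum_s\eta_s(f_s^2)$, where $\eta_s$ is the predictive law at time $s$. In the limit, the control variates span the orthogonal complement in $\mathbf L_2(\eta_s)$ of the null space of the transition kernel $M_s$. Let $\Pi_s$ be the projection on that null space.

Our first result (Theorem~\ref{thm:clt}) is a reweighting of the particles after which each term $\eta_s(f_s^2)$, $s\ge1$, becomes $\eta_s((\Pi_sf_s)^2)$. The particle filter is left unchanged and nothing more is simulated. The new weights are computed online from the backward weights, lie in $[1/2,3/2]$, do not depend on the test function and keep the likelihood estimate exactly unbiased. No smoothness, mixing or topology is assumed. If the kernels are injective and the initial sample is stratified, the new variance is zero. The difference between the usual and the corrected estimates, divided by the actual error of the usual estimate, then tends to one in probability.

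Our second result (Theorem~\ref{thm:lower}) is the converse. Under the same assumptions, the new variance is a local asymptotic minimax lower bound for all estimators that access the transition densities through the backward weights. The two theorems thus split the error of a particle filter into two asymptotically independent parts, one that the backward weights reveal and one that they hide.

We then turn to long time horizons. For strongly mixing models, Theorem~\ref{thm:unif} gives a non-asymptotic bound that is uniform in time. With a fixed injective kernel and a compact family of potentials, the long-run filtering error is $o(N^{-1/2})$, and the likelihood of $t$ observations is estimated consistently with $N=o(t)$ particles. The usual estimate still has lognormal fluctuations when $N$ is proportional to $t$ \cite{BDD14}. For analytic models on the $d$-dimensional torus, a variant needs only $O((\log t)^{d+1})$ particles.

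Section~\ref{sec:smc} recalls the SMC framework and discusses earlier work. Section~\ref{sec:main} contains the construction and the two main theorems. Section~\ref{sec:long} treats long horizons and Section~\ref{sec:ex} gives examples. The proofs are in the appendix.

\section{Notations}

We write $\mu(f)=\int f\,\d\mu$, $M[f](x)=\int M(x,\d y)f(y)$ and $\mu M=\int\mu(\d x)M(x,\cdot)$. The norm of $\mathbf L_2(\mu)$ is $\|\cdot\|_\mu$, and $\|\mu\|_{\rm TV}$ is the total mass of $|\mu|$. The supremum norm of a function or a vector is $|\cdot|_\infty$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. For a matrix, $\|U\|_\infty$ is the largest absolute row sum. In a Hilbert space, $z\otimes z$ is the operator $\chi\mapsto\langle z,\chi\rangle z$ and $\preceq$ is the order of quadratic forms. We set $[N]=\{1,\dots,N\}$ and $x_{0:t}=(x_0,\dots,x_t)$, and $\Longrightarrow$ denotes weak convergence. The number of particles $N=2n$ is even, and limits are taken as $N\to\infty$.

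\section{Sequential Monte Carlo}\label{sec:smc}

\subsection{Definitions}
Let $(\X,\mathcal X)$ be a measurable space. A \emph{model} consists of an initial law $M_0$, Markov kernels $(M_s)_{s\ge1}$ and measurable potentials $(g_s)_{s\ge0}$. We always assume the following.
\begin{itemize}
\item[(\textbf{A1})] For $s\ge1$, $M_s(x,\d y)=m_s(x,y)\nu(\d y)$, where $m_s$ is measurable and $\nu$ is $\sigma$-finite.
\item[(\textbf{A2})] Each $g_s$ is positive and bounded.
\end{itemize}
Define
\[
\gamma_{0:t}(\d x_{0:t})=M_0(\d x_0)\prod_{s=1}^tg_{s-1}(x_{s-1})M_s(x_{s-1},\d x_s),
\]
let $\gamma_t$ be its last marginal, and set
\[
\eta_t=\gamma_t/\gamma_t(1),\qquad Z_t=\gamma_t(g_t),\qquad\phi_{0:t|t}(h)=\gamma_{0:t}(g_th)/Z_t .
\]
The last marginal of $\phi_{0:t|t}$ is $\phi_t$, so that $\eta_s=\phi_{s-1}M_s$. In an HMM, $g_s$ is the likelihood of the $s$-th observation. Then $\eta_t$, $\phi_t$ and $\phi_{0:t|t}$ are the predictive, filtering and smoothing laws, and $Z_t$ is the likelihood of the data.

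The kernel $M_s$ is a contraction from $\mathbf L_2(\eta_s)$ to $\mathbf L_2(\phi_{s-1})$. Its adjoint is the backward kernel
\[
\mathbf B_s[\psi](y)=\phi_{s-1}\big(\psi\,m_s(\cdot,y)\big)\big/\phi_{s-1}\big(m_s(\cdot,y)\big).
\]
Let $\Pi_s$ be the orthogonal projection of $\mathbf L_2(\eta_s)$ on
\[
\mathcal N_s=\{a\in\mathbf L_2(\eta_s):\ M_s[a]=0\quad\phi_{s-1}\text{-a.e.}\}.
\]
The elements of $\mathcal N_s$ have mean zero under $\eta_s$. Since $\mathcal N_s^\perp$ is the closure of the range of $\mathbf B_s$,
\begin{equation}\label{eq:proj}
\|\Pi_sf\|_{\eta_s}=\inf\{\|f-\mathbf B_s[\psi]\|_{\eta_s}:\ \psi\text{ bounded}\}.
\end{equation}
As in mathematical statistics, we call $M_s$ \emph{complete} if $\mathcal N_s=\{0\}$.

\subsection{Particle filter}
We allow two initializations and record the choice by $\iota\in\{0,1\}$. In the \emph{independent} one ($\iota=1$), $\xi_0^1,\dots,\xi_0^N$ are i.i.d.\ with law $M_0$. In the \emph{stratified} one ($\iota=0$), $\xi_0^i=\Upsilon((i-V_i)/N)$, where the $V_i$ are i.i.d.\ uniform on $(0,1)$ and $\Upsilon$ is a fixed map sending the uniform law to $M_0$, for instance a quantile function.

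Let $\eta_s^N=N^{-1}\sum_i\delta_{\xi_s^i}$ and let $\W_s$ be the probability vector with entries $\W_s^i\propto g_s(\xi_s^i)$. For $s\ge1$ and independently for $i\in[N]$, the bootstrap filter draws an ancestor $A_{s-1}^i$ from $\W_{s-1}$ and then $\xi_s^i$ from $M_s(\xi_{s-1}^{A_{s-1}^i},\cdot)$. Let $\F_s$ be generated by the run up to time $s$, with $\F_{-1}$ trivial. Given $\F_{s-1}$, the $\xi_s^i$ are i.i.d.\ with density
\[
q_s(y)=\sum_{j=1}^N\W_{s-1}^jm_s(\xi_{s-1}^j,y).
\]
We also write $q_s$ for the corresponding law. The \emph{backward weights} form the probability vector $\beta_s(y)\in\R^N$ with entries $\beta_s(y,j)=\W_{s-1}^jm_s(\xi_{s-1}^j,y)/q_s(y)$, and $\beta_s(y)=\W_{s-1}$ if $q_s(y)=0$. The identity of \cite[Lemma 4.1]{JLP}, which is immediate from this definition, reads
\begin{equation}\label{eq:identity}
\beta_s(y,j)\,q_s(\d y)=\W_{s-1}^jM_s(\xi_{s-1}^j,\d y),\qquad\text{hence}\qquad q_s(\beta_s)=\W_{s-1}.
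\end{equation}

Set $\gamma_t^N(1)=\prod_{s<t}\eta_s^N(g_s)$. Given positive numbers $w_s^i$, define
\begin{equation}\label{eq:estimator}
\hat\gamma_{0:t}(H)=\frac{\gamma_t^N(1)}N\sum_{i_{0:t}\in[N]^{t+1}}\Big\{\prod_{s=1}^tw_s^{i_s}\beta_s(\xi_s^{i_s},i_{s-1})\Big\}H(\xi_0^{i_0},\dots,\xi_t^{i_t}).
\end{equation}
Put $\hat Z_t=\hat\gamma_{0:t}(g_t)$ and $\hat\phi_{0:t|t}(h)=\hat\gamma_{0:t}(g_th)/\hat Z_t$, and let $\hat\gamma_t$ and $\hat\phi_t$ be the last marginals. The choice $w\equiv1$ gives the FFBS estimators, which we denote by $\gamma^N_{0:t}$ and $\phi^N_{0:t|t}$. Their last marginals are the usual particle filter estimators.

\subsection{Asymptotic variance and earlier work}
For a bounded $H$ on $\X^{t+1}$ and $s\le t$, let $f_s$ be the bounded function determined $\eta_s$-a.e.\ by
\begin{equation}\label{eq:fs}
\eta_s(f_s\psi)=\int H(x_{0:t})\{\psi(x_s)-\eta_s(\psi)\}\gamma_{0:t}(\d x_{0:t}),\qquad\psi\text{ bounded}.
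\end{equation}
The asymptotic variance of $\gamma_{0:t}^N(H)$ is
\[
\V(H)=\iota\,\eta_0(f_0^2)+\sum_{s=1}^t\eta_s(f_s^2),
\]
and that of $\phi_{0:t|t}^N(h)$ is $\V(H_h)$, where $H_h=g_t\{h-\phi_{0:t|t}(h)\}/Z_t$. See \cite{DDS10,DGMO11}; this also follows from Theorem~\ref{thm:clt}. These are the quantities estimated in \cite{CL13,LW18,JLP}.

Several of our tools come from static Monte Carlo integration. Owen and Zhou \cite{OZ00} used the components of a mixture proposal as control variates. Kong et al.\ \cite{Kong03} and Tan \cite{Tan04} treated the reference measure as an unknown parameter, and this is the point of view behind our lower bound. Li, Chen and Tan \cite{LCT16} brought this approach to SMC with a fixed number of proposals and control variates, and Leluc et al.\ \cite{LPZS22} gave a post hoc reweighting for adaptive importance sampling. Portier and Segers \cite{PS19} obtained $o(N^{-1/2})$ errors with $o(\sqrt N)$ control variates under a leverage condition. Oates, Girolami and Chopin \cite{OGC17} obtained such errors with sample splitting and smooth kernels. Here there are $N$ control variates, they are random, and (\textbf{A1}) imposes no leverage or moment condition on them.

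Filters that beat the rate $N^{-1/2}$ are also known. Sequential quasi-Monte Carlo \cite{GC15} has error $o(N^{-1/2})$ at a fixed horizon in Euclidean models. Sequential kernel herding \cite{LLB15} has faster rates under reproducing kernel assumptions. Both change the way the particles are placed, so they give no information on the error of a bootstrap run.

\section{Error estimation with backward weights}\label{sec:main}

\subsection{Construction of the weights}\label{sec:construction}
Consider first a single step $s\ge1$. For $u\in\R^N$, let $Bu(y)=\langle\beta_s(y),u\rangle$. By \eqref{eq:identity}, the sampling error
\[
(\eta_s^N-q_s)(Bu)=\frac1N\sum_{i=1}^N\langle\beta_s(\xi_s^i)-\W_{s-1},u\rangle
\]
is observed. The error on a function $f$ is therefore nearly observed if $f$ is close to some $Bu$. There are three difficulties. With as many control variates as particles, least squares overfits. The relevant $f$ depends on future observations. Finally, regression produces weights that may be negative. We deal with the first by splitting the sample and stopping an iterative solver early, with the second by keeping the fit linear in $f$, and with the third by optional stopping.

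Let $I$ be one of the two halves $\{1,\dots,n\}$ and $\{n+1,\dots,N\}$, and let $Y_1,\dots,Y_n$ be the particles at time $s$ in the other half. Let $S$ be the $n\times N$ matrix with rows $\beta_s(\xi_s^i)$, $i\in I$. Let $D$ be the diagonal matrix with entries
\[
D_j=\max\Big\{\W_{s-1}^j,\ \frac1n\sum_{i\in I}S_{ij},\ \frac1N\Big\},
\]
and define
\begin{equation}\label{eq:U}
S^*=\frac1nD^{-1}S^\top,\qquad U_k=S^*\sum_{l=0}^{k-1}(\Id-SS^*)^l,\qquad\hat\eps=\frac1n\sum_{i\in I}\sum_{j=1}^NS_{ij}^2 .
\end{equation}
The vector $U_kv$ is the result of $k$ Landweber iterations \cite{Lan51} for the equation $Su=v$. The number $\hat\eps\in[1/N,1]$ is the average probability that two backward draws from the same particle coincide. We choose
\begin{equation}\label{eq:k}
k=\text{the largest element of }\{1,2,4,\dots\}\text{ such that }\max\{k,\|U_k\|_\infty\}\le\hat\eps^{-1/4}.
\end{equation}
The value $1$ is always admissible because $\|S^*\|_\infty\le1$.

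For $i\in I$, let $u_i\in\R^N$ be column $i$ of $U_k$ and set
\begin{equation}\label{eq:J}
J_l^i=\sum_{r=1}^l\langle\W_{s-1}-\beta_s(Y_r),u_i\rangle,\qquad0\le l\le n .
\end{equation}
Given $\F_{s-1}$ and the half $I$, this is a martingale with increments bounded by $2|u_i|_\infty$. The regression weight of particle $i$ would be $1+J_n^i$. We stop the martingale before it can leave $[-1/2,1/2]$:
\begin{equation}\label{eq:w}
\tau_i=n\wedge\min\{l\ge0:\ |J_l^i|+2|u_i|_\infty>1/2\},\qquad w_s^i=1+J_{\tau_i}^i .
\end{equation}
Doing this for both halves defines all the weights in \eqref{eq:estimator}.

\begin{proposition}\label{prop:unbiased}
Assume (\textbf{A1})--(\textbf{A2}). Then $w_s^i\in[1/2,3/2]$, and $\E[\hat\gamma_{0:t}(H)]=\gamma_{0:t}(H)$ for all $N$, $t$ and $H\in\mathbf L_1(\gamma_{0:t})$.
\end{proposition}

The proof is in Section~\ref{pf:unbiased}. In particular, $\hat Z_t$ is positive and unbiased, so it can be used in the particle marginal Metropolis--Hastings algorithm \cite{ADH10}.

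\subsection{Online computation}
The estimator is updated by propagating one vector, started at $v_0=(1,\dots,1)$. At step $s$:
\begin{enumerate}[label=\arabic*.]
\item Move the particle filter and compute $\beta_s(\xi_s^i)$ for $i\in[N]$.
\item For each half, compute the weights by \eqref{eq:U}--\eqref{eq:w}.
\item Set $v_s^i=w_s^i\langle\beta_s(\xi_s^i),v_{s-1}\rangle$.
\item Return $\hat\phi_s(h)=\sum_i\W_s^iv_s^ih(\xi_s^i)/\langle\W_s,v_s\rangle$ and $\hat Z_s=\gamma_{s+1}^N(1)\langle\W_s,v_s\rangle$.
\end{enumerate}
For an additive functional $h=\sum_{s=1}^t\tilde h_s(x_{s-1},x_s)$, propagate also $z_0=0$ and
\[
z_s^i=w_s^i\sum_j\beta_s(\xi_s^i,j)\{z_{s-1}^j+v_{s-1}^j\tilde h_s(\xi_{s-1}^j,\xi_s^i)\}.
\]
Then $\hat\phi_{0:t|t}(h)=\langle\W_t,z_t\rangle/\langle\W_t,v_t\rangle$.

Since $U_{2k}=U_k\{\Id+(\Id-SS^*)^k\}$, a step costs $O(N^3\log N)$ operations. The estimators of \cite{JLP} cost $O(N^3)$, or $O(N^2)$ in their PaRIS version. As in the plain filter, only $N$ states are simulated and $N$ potentials evaluated.

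\subsection{The part of the error that is recovered}
With $f_s$ as in \eqref{eq:fs}, define
\[
\V^\star(H)=\iota\,\eta_0(f_0^2)+\sum_{s=1}^t\eta_s\big((\Pi_sf_s)^2\big).
\]

\begin{thm}\label{thm:clt}
Assume (\textbf{A1})--(\textbf{A2}). For every $t$ and every bounded measurable $H$ on $\X^{t+1}$,
\[
\sqrt N\begin{pmatrix}\hat\gamma_{0:t}(H)-\gamma_{0:t}(H)\\ \gamma_{0:t}^N(H)-\hat\gamma_{0:t}(H)\end{pmatrix}\Longrightarrow
\mathrm N\left(0,\begin{pmatrix}\V^\star(H)&0\\0&\V(H)-\V^\star(H)\end{pmatrix}\right).
\]
For bounded measurable $h$, the same holds for $\hat\phi_{0:t|t}(h)$, $\phi_{0:t|t}(h)$ and $\phi_{0:t|t}^N(h)$, with $H=H_h$ on the right-hand side.
\end{thm}

The two coordinates add up to the error of the usual estimator. The second one is computed from the run, and the first is what remains.

\begin{corollary}\label{cor:complete}
Assume (\textbf{A1})--(\textbf{A2}) and use the stratified initialization. Then $\V^\star(H_h)=0$ for all bounded $h$ on $\X^{t+1}$ if and only if $M_1,\dots,M_t$ are complete. In that case
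\[
\hat\phi_{0:t|t}(h)-\phi_{0:t|t}(h)=o_\P(N^{-1/2}),\qquad\hat Z_t-Z_t=o_\P(N^{-1/2}),
\]
and, if $\V(H_h)>0$,
\[
\frac{\phi_{0:t|t}^N(h)-\hat\phi_{0:t|t}(h)}{\phi_{0:t|t}^N(h)-\phi_{0:t|t}(h)}\overset{\P}{\longrightarrow}1 .
\]
\end{corollary}

Both results are proved in Section~\ref{pf:clt}.

\begin{rem}
There are no backward weights at time $0$, which is why the term $\eta_0(f_0^2)$ survives with the independent initialization. Note also that Corollary~\ref{cor:complete} gives no rate. It describes the information contained in a run, and does not imply a gain over a larger filter at equal computing time. Proposition~\ref{prop:torus} gives models in which there is such a gain.
\end{rem}

\subsection{The part of the error that cannot be recovered}
A \emph{backward estimator} is a measurable function of the particles, the ancestors, the backward weights $\beta_s(\xi_s^i,j)$, the values of the potentials and of $h$ at the particles, and an independent random seed. This class contains the genealogical smoother, the FFBS, its sampled versions such as PaRIS \cite{OW17}, and $\hat\phi_{0:t|t}(h)$. Since it also contains the constant $\phi_{0:t|t}(h)$, a lower bound has to involve neighbouring models.

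\begin{thm}\label{thm:lower}
Assume (\textbf{A1})--(\textbf{A2}), and fix $t$ and a bounded $h$. There are $\Theta_N\to\infty$ and models indexed by $N$ and $|\theta|\le\Theta_N$, defined on $\X$ with one absorbing point added, such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item Their potentials equal $g_s$ on $\X$. For $s\le t$, their initial laws and kernels converge in total variation to $M_0$ and $M_s(x,\cdot)$, uniformly in $\theta$ and $x\in\X$.
\item Let $T_N$ be any backward estimators, which may depend on the given model but not on $\theta$. For every continuous even $\ell\ge0$ that is nondecreasing on $\R_+$,
\[
\lim_{\Theta\to\infty}\liminf_{N\to\infty}\sup_{|\theta|\le\Theta}\E_{N,\theta}\Big[\ell\Big(\sqrt N\big\{T_N-\phi_{0:t|t}^{N,\theta}(h)\big\}\Big)\Big]\ge\E[\ell(G)],\qquad G\sim\mathrm N(0,\V^\star(H_h)).
\]
Here $\phi_{0:t|t}^{N,\theta}$ is the exact smoothing law of the model $(N,\theta)$, and $h=0$ on paths that visit the added point.
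\item If the functions $\Pi_sf_s$ are bounded, then for each $\theta$ the law of $\sqrt N\{\hat\phi_{0:t|t}(h)-\phi_{0:t|t}^{N,\theta}(h)\}$ in the model $(N,\theta)$ converges to that of $G$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{pf:lower}. If $a\in\mathcal N_s$ is bounded, then $m_s(x,y)\{1+\theta a(y)/\sqrt N\}$ is again a transition density for almost every $x$, and it has the same backward weights as $m_s$. The parameter $\theta$ can then be learnt only statistically, from the positions of the particles. The absorbing point extends this argument to unbounded $a$.

\section{Long time horizons}\label{sec:long}

In this section the initialization is independent and the model is strongly mixing.
\begin{itemize}
\item[(\textbf{A3})] $\mathcal X$ is countably generated, $\nu$ is a probability and $M_0$ has a density $m_0$. There are constants $0<\sigma_-<\sigma_+$ and $0<g_-\le g_+$ such that $\sigma_-\le m_s\le\sigma_+$ and $g_-\le g_s\le g_+$ for all $s\ge0$.
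\end{itemize}

Two quantities govern the error after $k$ iterations. The first measures the size of the space of control variates. Let $\Lambda(k)$ be the smallest $\Lambda\ge1$ such that
\begin{equation}\label{eq:Lambda}
|\psi|_\infty^2\le\Lambda\big\{\|\psi\|_\nu^2+\|\mu\|_{\rm TV}^2/k\big\}
\end{equation}
for all $s\ge1$, all finite signed measures $\mu$, and both $\psi=\int\mu(\d x)m_s(x,\cdot)$ and $\psi=\int m_s(\cdot,y)\mu(\d y)$. It is an analogue of the maximal leverage used in \cite{CDL13,Bach17}. We always have $\Lambda(k)\le\sigma_+^2k$.

The second measures the quality of approximation. Let $\Gamma_s$ be the positive operator on $\mathbf L_2(\nu)$ with $\langle\chi,\Gamma_s\chi\rangle_\nu=\|M_s[\chi]\|_\nu^2$, and set
\begin{gather*}
K_{s,k}(r)=\langle r,(\Id+k\Gamma_s)^{-1}r\rangle_\nu,\qquad\A_{s,k}(\psi)=\int K_{s,k}\big(m_s(x,\cdot)\psi\big)\nu(\d x),\\
\A(k)=\sup_{s\ge1}\int\A_{s,k}\big(g_sm_{s+1}(\cdot,z)\big)\nu(\d z),\qquad\A^h(k)=\sup_{s\ge1}\A_{s,k}(g_sh).
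\end{gather*}

We now allow rules other than \eqref{eq:k}. The number of iterations for a half may be any function of $\F_{s-1}$ and of the particles of that half, with values in a deterministic interval $[k_-,k_+]\subset[1,\infty)$. Besides the \emph{stopped} weights \eqref{eq:w}, we consider the \emph{clipped} weights, obtained by projecting $1+J_n^i$ on $[1/2,3/2]$. These need not be exactly unbiased, but they allow very large $k$.

\begin{thm}\label{thm:unif}
Assume (\textbf{A1})--(\textbf{A3}). There are $c,C>0$, depending only on $\sigma_\pm$ and $g_\pm$, with the following property. Use either the clipped weights, or the stopped weights with $k_+\Lambda(k_+)\le cN$. Let $\rho=1-\sigma_-/\sigma_+$ and
\[
\delta_N=\frac{\A(k_-)}N+N^3\exp\Big(-\frac{cN}{\Lambda(k_+)}\Big).
\]
Then, for all $t\ge1$ and all measurable $h$ on $\X$ with $|h|_\infty\le1$,
\begin{align}
\E\big[\{\hat\phi_t(h)-\phi_t(h)\}^2\big]&\le C\Big\{\delta_N+\frac{\A^h(k_-)+\rho^{2t}}N\Big\},\label{eq:uniffilter}\\
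\E\big[(\hat Z_t/Z_t-1)^2\big]&\le\exp\{C(N^{-1}+t\delta_N)\}-1.\label{eq:uniflik}
\end{align}
\end{thm}

\begin{corollary}\label{cor:unif}
Assume (\textbf{A1})--(\textbf{A3}). Suppose that $m_s=m$ for all $s\ge1$, that this kernel is complete, and that $\{g_s\}$ is relatively compact in $\mathbf L_2(\nu)$. Use the parameter free weights of Section~\ref{sec:construction}. Then, for every bounded $h$ and every sequence $t_N\to\infty$,
\[
\sup_{t\ge t_N}N\,\E\big[\{\hat\phi_t(h)-\phi_t(h)\}^2\big]\longrightarrow0 .
\]
Moreover, there is $\omega_N\to\infty$ such that $\sup_{t\le N\omega_N}\E[(\hat Z_t/Z_t-1)^2]\to0$.
\end{corollary}

The proofs are in Section~\ref{pf:unif}. For comparison, the asymptotic variance of the uncorrected filter is at least $\eta_t(f_t^2)\ge c\,\mathrm{Var}_\nu(h)$ at all times.

\section{Examples}\label{sec:ex}

\subsection{Complete kernels}
If $M_s(x,\cdot)$ does not depend on $x$, then $\Pi_sf_s=f_s$ and nothing is gained. On a finite state space where $\phi_{s-1}$ has full support, an invertible transition matrix is complete. Gaussian transitions are complete as well, by the classical argument for exponential families.

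\begin{proposition}\label{prop:gauss}
Let $\X=\R^d$ and $M_s(x,\cdot)=\mathrm N(\Phi(x),Q)$, with $\Phi$ measurable and $Q$ positive definite. If the image of $\phi_{s-1}$ under $\Phi$ is not singular with respect to Lebesgue measure, then $M_s$ is complete.
\end{proposition}

This covers the stochastic volatility model used in the experiments of \cite{OD19,JLP}, whose potentials are bounded when the observations are nonzero. For that model and bounded test functions, Corollary~\ref{cor:complete} shows that the matrices from which \cite{JLP} estimate the variance determine, to first order, all of the error made after initialization.

\subsection{Analytic models on a torus}

\begin{proposition}\label{prop:torus}
Let $\X=(\R/\mathbb Z)^d$ with Lebesgue measure $\nu$, and let $M_s(x,\cdot)$ be the law $\mathrm N(\Phi(x),\sigma^2\Id)$ reduced modulo $\mathbb Z^d$, where $\sigma>0$ and $\Phi:\X\to\X$ is onto and real analytic. Assume (\textbf{A3}). Suppose that $h$ and the $g_s$ have uniformly bounded holomorphic extensions to a common complex neighbourhood of $\X$. Use the clipped weights with $k=\lceil\exp(2\pi^2\sigma^2N^{2/(d+1)})\rceil$. Then there are $c,C>0$ such that, for all $N$ and $t\ge1$,
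\begin{align*}
\E\big[\{\hat\phi_t(h)-\phi_t(h)\}^2\big]&\le Ce^{-cN^{1/(d+1)}}+C\rho^{2t}/N,\\
\E\big[(\hat Z_t/Z_t-1)^2\big]&\le\exp\big\{C/N+Cte^{-cN^{1/(d+1)}}\big\}-1 .
\end{align*}
\end{proposition}

Thus $N=O((\log t)^{d+1})$ particles give a consistent likelihood estimate. Since $\log k=O(N)$, repeated squaring computes $U_k$ in $O(N^4)$ operations. A long-run filtering error $\epsilon$ therefore costs a power of $\log(1/\epsilon)$ per step, against $\epsilon^{-2}$ for the plain filter. This count assumes exact arithmetic, and the choice of $k$ depends on the model. Both propositions are proved in Section~\ref{pf:ex}.

\appendix
\section{Proofs}

The results quoted from the literature are collected in Section~\ref{sec:tech}.

\subsection{Preliminaries}
Fix $s\ge1$ and a half $I$, and write $q=q_s$. Let $\mathcal G$ be generated by $\F_{s-1}$ and $(\xi_s^i)_{i\in I}$. Equip $\R^I$ and $\R^N$ with the norms
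\[
\|v\|_n^2=\frac1n\sum_{i\in I}v_i^2,\qquad|u|_D^2=\sum_jD_ju_j^2 .
\]
For a function $f$, put $f_I=(f(\xi_s^i))_{i\in I}$ and $\|f\|_n=\|f_I\|_n$. Note that $(Bu)_I=Su$.

For these norms, $S^*$ is the adjoint of $S$. By Jensen's inequality, $\|Su\|_n^2\le n^{-1}\sum_{i,j}S_{ij}u_j^2\le|u|_D^2$. Hence $P=SS^*$ and $\Sigma=S^*S$ are self-adjoint with spectra in $[0,1]$. Let $p_k(x)=\sum_{l<k}(1-x)^l$. Then $U_k=S^*p_k(P)=p_k(\Sigma)S^*$, and on $[0,1]$,
\begin{equation}\label{eq:poly}
0\le p_k(x)\le k,\qquad xp_k(x)=1-(1-x)^k\le1,\qquad x(1-x)^{2k}\le1/k .
\end{equation}

\begin{lemma}\label{lem:algebra}
For all $k\ge1$, $u\in\R^N$ and $v\in\R^I$,
\begin{enumerate}[label=(\roman*)]
\item $\|Bu\|_q\le|u|_D$ and $|u|^2\le N|u|_D^2$;
\item $|U_kv|_D^2\le k\|v\|_n^2$, $\ \|U_k\|_\infty\le2^k-1$, and the columns of $U_k$ satisfy $\sum_{i\in I}|u_i|_D^2\le2k^2\hat\eps$;
\item $\|v-SU_kv\|_n\le\|v-Su\|_n+k^{-1/2}|u|_D$.
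\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Jensen's inequality and \eqref{eq:identity}, $\|Bu\|_q^2\le\sum_j\W_{s-1}^ju_j^2$. Both claims now follow from the definition of $D$.

(ii) We have $|U_kv|_D^2=\langle v,Pp_k(P)^2v\rangle_n\le k\|v\|_n^2$ by \eqref{eq:poly}. The matrices $S^*$ and $P$ have nonnegative entries and row sums at most one, so $\|U_k\|_\infty\le\sum_{l<k}2^l$. Finally,
\[
\sum_i|u_i|_D^2=\frac1n\mathrm{tr}\big(Pp_k(P)^2\big)\le\frac{k^2}n\mathrm{tr}P,\qquad\mathrm{tr}P=\frac1n\sum_{i,j}\frac{S_{ij}^2}{D_j}\le N\hat\eps .
\]

(iii) Write $v-SU_kv=(\Id-P)^k(v-Su)+S(\Id-\Sigma)^ku$ and use \eqref{eq:poly}.
\end{proof}

Define $\hat q_s=N^{-1}\sum_iw_s^i\delta_{\xi_s^i}$ and the fitted functions
\[
Lf=BU_kf_I,\qquad L_lf=BU_k\big(f(\xi_s^i)\1_{\{l\le\tau_i\}}\big)_{i\in I},\quad l\in[n].
\]
Exchanging the sums in \eqref{eq:J} gives $\sum_{i\in I}f(\xi_s^i)J_{\tau_i}^i=\sum_l\{q(L_lf)-L_lf(Y_l)\}$. Summing over the two halves,
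\begin{equation}\label{eq:mart}
N(\hat q_s-q_s)(f)=\sum_I\sum_{l=1}^n\big\{(f-L_lf)(Y_l)-q_s(f-L_lf)\big\}.
\end{equation}
If $f$ is $\F_{s-1}$-measurable, then $L_lf$ is determined by $\mathcal G$ and $Y_1,\dots,Y_{l-1}$. Each inner sum is then a martingale, in its own filtration. By Lemma~\ref{lem:algebra}, $\|L_lf\|_q^2\le k|f|_\infty^2$, and $k\le N^{1/4}$ by \eqref{eq:k}. Therefore
\begin{equation}\label{eq:rough}
\E[(\hat q_s-q_s)(f)\mid\F_{s-1}]=0,\qquad\E[(\hat q_s-q_s)(f)^2\mid\F_{s-1}]\le8N^{-3/4}|f|_\infty^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:unbiased}}\label{pf:unbiased}
If $\tau_i=0$, then $w_s^i=1$. Otherwise $|J_{\tau_i}^i|\le|J_{\tau_i-1}^i|+2|u_i|_\infty\le1/2$.

Let $H$ be bounded. Put $H_t=H$ and $H_{s-1}(x_{0:s-1})=g_{s-1}(x_{s-1})\int M_s(x_{s-1},\d y)H_s(x_{0:s-1},y)$. For $s\ge1$, define
\begin{equation}\label{eq:FN}
F_s^N(y)=\sum_{i_{0:s-1}}\beta_s(y,i_{s-1})\Big\{\prod_{r=1}^{s-1}w_r^{i_r}\beta_r(\xi_r^{i_r},i_{r-1})\Big\}H_s(\xi_0^{i_0},\dots,\xi_{s-1}^{i_{s-1}},y).
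\end{equation}
This function is $\F_{s-1}$-measurable and bounded by $(3/2)^{s}|H_s|_\infty$. By \eqref{eq:estimator}, $\hat\gamma_{0:s}(H_s)=\gamma_s^N(1)\hat q_s(F_s^N)$. Since $\gamma_s^N(1)\W_{s-1}^j=\gamma_{s-1}^N(1)g_{s-1}(\xi_{s-1}^j)/N$, we also have
\begin{equation}\label{eq:density}
\gamma_s^N(1)q_s(y)F_s^N(y)=\hat\gamma_{0:s-1}\big(g_{s-1}m_s(\cdot,y)H_s(\cdot,y)\big).
\end{equation}
Integrating in $y$ gives $\gamma_s^N(1)q_s(F_s^N)=\hat\gamma_{0:s-1}(H_{s-1})$. Hence
\begin{equation}\label{eq:telescope}
\hat\gamma_{0:t}(H)-\gamma_{0:t}(H)=(\eta_0^N-M_0)(H_0)+\sum_{s=1}^t\gamma_s^N(1)(\hat q_s-q_s)(F_s^N).
\end{equation}
The first term is centered for both initializations, and the others are centered by \eqref{eq:rough}. Monotone convergence extends the result to integrable $H$. \qed

\subsection{Proofs of Theorem~\ref{thm:clt} and Corollary~\ref{cor:complete}}\label{pf:clt}
Formulas \eqref{eq:rough}--\eqref{eq:telescope} also hold for $w\equiv1$, in which case $\hat q_s=\eta_s^N$. Let $F_s(y)$ be a bounded version of the conditional expectation of $H_s$ given $x_s=y$ under $\gamma_{0:s}/\gamma_s(1)$. By \eqref{eq:fs},
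\begin{equation}\label{eq:fF}
f_s=\gamma_s(1)F_s-\gamma_{0:t}(H).
\end{equation}

\begin{lemma}\label{lem:lln}
Let $s\ge1$. The following limits hold in probability.
\begin{enumerate}[label=(\roman*)]
\item $\gamma_s^N(1)\to\gamma_s(1)$. For $\psi\in\mathbf L_1(\eta_s)$, both $\eta_s^N(\psi)$ and $q_s(\psi)$ tend to $\eta_s(\psi)$.
\item For any bounded $H_s$, $\|F_s^N-F_s\|_{q_s}\to0$, both for the weights \eqref{eq:w} and for $w\equiv1$.
\item $\eps:=q_s(|\beta_s|^2)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\gamma$ be $\hat\gamma_{0:r}$ or $\gamma_{0:r}^N$. By \eqref{eq:rough} and \eqref{eq:telescope}, $\E|\bar\gamma(\psi)-\gamma_{0:r}(\psi)|\to0$ for bounded $\psi$. As $\bar\gamma$ is positive and unbiased, this expectation is always at most $2\gamma_{0:r}(|\psi|)$. By truncation, the convergence holds for all $\psi\in\mathbf L_1(\gamma_{0:r})$. This gives (i), since $\gamma_s^N(1)\eta_s^N(\psi)=\gamma^N_{0:s}(\psi)$ and $\gamma_s^N(1)q_s(\psi)=\gamma_{0:s-1}^N(g_{s-1}M_s[\psi])$.

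For (ii), let $p^N=\gamma_s^N(1)q_s$ and let $p$ be the density of $\gamma_s$. Apply the preceding convergence to \eqref{eq:density} for $\nu$-a.e.\ $y$, and then dominated convergence in $y$. This gives $\E\,\nu(|p^NF_s^N-pF_s|)\to0$. The case $w\equiv1$, $H_s\equiv1$ gives $\E\,\nu(|p^N-p|)\to0$. Therefore
\[
\gamma_s^N(1)\,q_s(|F_s^N-F_s|)\le\nu(|p^NF_s^N-pF_s|)+|F_s|_\infty\nu(|p^N-p|)\to0,
\]
and (ii) follows because the functions are uniformly bounded.

For (iii), let $\psi_y=g_{s-1}m_s(\cdot,y)$. Since $|\beta_s(y)|^2\le\max_j\beta_s(y,j)$,
\[
\E[\gamma_s^N(1)\eps]\le\int\E\Big[\frac{\gamma_{s-1}^N(1)}N\max_j\psi_y(\xi_{s-1}^j)\Big]\nu(\d y).
\]
The integrand is at most $\gamma_{s-1}(\psi_y)$, which is $\nu$-integrable. It is also at most
\[
\gamma_{s-1}(1)N^{-1/2}+\gamma_{s-1}\big(\psi_y\1_{\{\psi_y>\sqrt N\}}\big),
\]
which tends to zero for a.e.\ $y$. Dominated convergence concludes.
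\end{proof}

The next proposition is the main step.

\begin{proposition}\label{prop:local}
Let $s\ge1$ and $a=\Pi_sF_s$. Then
\[
\sqrt N(\hat q_s-q_s)(F_s^N)=N^{-1/2}\sum_{i=1}^Na(\xi_s^i)+o_\P(1).
\]
\end{proposition}

\begin{proof}
Write $f=F_s^N$. After rescaling $H$, we may assume $|f|_\infty\le1$. Fix a half $I$.

\emph{Step 1: the number of iterations.} Given $\F_{s-1}$, $\hat\eps$ is the average of $n$ i.i.d.\ variables in $[1/N,1]$ with mean $\eps$. So $\hat\eps\to0$ in probability by Lemma~\ref{lem:lln}(iii). Since $\|U_l\|_\infty\le2^l$, rule \eqref{eq:k} gives $k\to\infty$ in probability. Moreover, for $R\ge2$,
\begin{equation}\label{eq:epsratio}
\P(\hat\eps<\eps/R\mid\F_{s-1})\le8/R .
\end{equation}
Indeed, the event is empty if $\eps\le R/N$. Otherwise Chebyshev's inequality bounds its probability by $4/(n\eps)\le8/R$.

\emph{Step 2: there is no overfitting.} Let $\kappa=(R/\eps)^{1/4}\ge1$ and
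\[
\mathcal K=\{u\in\R^N:\ |u|_\infty\le\kappa,\ |u|^2\le N\kappa\}.
\]
This set is $\F_{s-1}$-measurable. If $\hat\eps\ge\eps/R$, then $U_kf_I\in\mathcal K$ by \eqref{eq:k} and Lemma~\ref{lem:algebra}. Let $(\varsigma_i)$ be independent random signs. Given $\F_{s-1}$, the vector $n^{-1}\sum_{i\in I}\varsigma_i\beta_s(\xi_s^i)$ has mean squared norm $\eps/n$. By Lemma~\ref{lem:rademacher} with $b=2\kappa$ and the Cauchy--Schwarz inequality,
\[
\E\Big[\sup_{u\in\mathcal K}\big|\|f-Bu\|_q^2-\|f-Bu\|_n^2\big|\ \Big|\ \F_{s-1}\Big]\le16\kappa\big(n^{-1/2}+\sqrt{2\kappa\eps}\big)\le46R^{3/8}\eps^{1/8},
\]
where we used $1/n\le2\eps$. Letting $N\to\infty$ and then $R\to\infty$ in \eqref{eq:epsratio}, we get
\begin{equation}\label{eq:gen}
\|f-Lf\|_q^2=\|f-Lf\|_n^2+o_\P(1).
\end{equation}

\emph{Step 3: the size of the residual.} Let $\psi$ be bounded and $u=(\psi(\xi_{s-1}^j))_j$. Since $\sum_jD_j\le3$, Lemma~\ref{lem:algebra}(iii) gives
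\[
\|f-Lf\|_n\le\|f-Bu\|_n+\sqrt{3/k}\,|\psi|_\infty .
\]
The function $f-Bu$ is bounded and $\F_{s-1}$-measurable, so $\|f-Bu\|_n=\|f-Bu\|_q+o_\P(1)$. Next, $Bu$ is the function \eqref{eq:FN} for $w\equiv1$ and $H_s=\psi(x_{s-1})$, and the corresponding $F_s$ is $\mathbf B_s[\psi]$. Lemma~\ref{lem:lln}(i)--(ii) thus gives $\|f-Bu\|_q\to\|F_s-\mathbf B_s[\psi]\|_{\eta_s}$. As $\psi$ is arbitrary, \eqref{eq:proj} and \eqref{eq:gen} yield
\begin{equation}\label{eq:resid}
\|f-Lf\|_q^2\le\eta_s(a^2)+o_\P(1).
\end{equation}

\emph{Step 4: identification of the residual.} The laws $\phi_{s-1}$ and $\eta_{s-1}$ are equivalent, and by unbiasedness the particles $\xi_{s-1}^j$ a.s.\ avoid any fixed null set. So a.s.\ $q(a^2)<\infty$ and $M_s[a](\xi_{s-1}^j)=0$ for all $j$. By \eqref{eq:identity}, $q(a\,Bu)=0$ for every $u\in\R^N$. In particular $q(a)=0$ and $q(a\,Lf)=0$. By Lemma~\ref{lem:lln} and the Cauchy--Schwarz inequality, $q(a^2)\to\eta_s(a^2)$ and $q(af)\to\eta_s(aF_s)=\eta_s(a^2)$. With \eqref{eq:resid},
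\[
\|f-Lf-a\|_q^2=\|f-Lf\|_q^2-2q(af)+q(a^2)=o_\P(1).
\]

\emph{Step 5: stopping is negligible.} If $\tau_i<n$, then $2|u_i|_\infty>1/4$ or $\max_l|J_l^i|>1/4$. By Kolmogorov's inequality and Lemma~\ref{lem:algebra}(i),
\[
\P(\tau_i<n\mid\mathcal G)\le64|u_i|_\infty^2+16n\|Bu_i\|_q^2\le144\,n|u_i|_D^2 .
\]
By Lemma~\ref{lem:algebra}, $\|L_lf-Lf\|_q^2\le kn^{-1}\#\{i\in I:\tau_i<n\}$ for every $l$. Hence
\[
\E\big[\max_l\|L_lf-Lf\|_q^2\mid\mathcal G\big]\le288k^3\hat\eps\le288\,\hat\eps^{1/4}\to0 .
\]

\emph{Step 6: conclusion.} Put $e_l=f-L_lf-a$. By \eqref{eq:mart} and $q(a)=0$, the difference between the two sides of the statement is $N^{-1/2}\sum_I\sum_l\{e_l(Y_l)-q(e_l)\}$. Given $\F_{s-1}$, the contribution of each half is a square integrable martingale. Its predictable variation is at most $\max_l\|e_l\|_q^2$, which tends to zero in probability by Steps 4 and 5. Lenglart's inequality $\P(|\mathcal M_n|>x)\le y/x^2+\P(\langle\mathcal M\rangle_n>y)$ concludes.
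\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Set $a_0=\iota f_0$ and $a_s=\Pi_sf_s$ for $s\ge1$. Since $\Pi_s$ annihilates constants, \eqref{eq:fF} gives $a_s=\gamma_s(1)\Pi_sF_s$.

For the stratified initialization, $N\,\mathrm{Var}(\eta_0^N(H_0))$ is the squared $\mathbf L_2(0,1)$ distance from $H_0\circ\Upsilon$ to the functions that are constant on the $N$ strata. It tends to zero by density of continuous functions. So for both initializations, \eqref{eq:telescope} and Proposition~\ref{prop:local} give
\begin{equation}\label{eq:linear}
\sqrt N\{\hat\gamma_{0:t}(H)-\gamma_{0:t}(H)\}=\mathcal S_N+o_\P(1),\qquad\mathcal S_N=N^{-1/2}\sum_{s=0}^t\sum_{i=1}^Na_s(\xi_s^i).
\end{equation}
For $w\equiv1$, the conditional variance of $\sqrt N(\eta_s^N-q_s)(F_s^N-F_s)$ tends to zero by Lemma~\ref{lem:lln}(ii). Using \eqref{eq:telescope} again and subtracting \eqref{eq:linear},
\[
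\sqrt N\{\gamma_{0:t}^N(H)-\hat\gamma_{0:t}(H)\}=\sum_{s=1}^t\sqrt N(\eta_s^N-q_s)(f_s-a_s)+o_\P(1).
\]

Let $s\ge1$ and $\psi\in\mathbf L_2(\eta_s)$. Apply Lemma~\ref{lem:lln}(i) to $\psi$, $\psi^2$ and $\psi^2\1_{\{|\psi|>R\}}$. This gives the convergence of $\mathrm{Var}_{q_s}(\psi)$ and the conditional Lindeberg condition. Hence, in probability,
\[
\E\big[\exp\{\mathrm i\sqrt N(\eta_s^N-q_s)(\psi)\}\mid\F_{s-1}\big]\to\exp\{-\mathrm{Var}_{\eta_s}(\psi)/2\}.
\]
Take $\psi=xa_s+y(f_s-a_s)$ with $x,y\in\R$. Its variance is $x^2\eta_s(a_s^2)+y^2\{\eta_s(f_s^2)-\eta_s(a_s^2)\}$. Recall that $q_s(a_s)=0$. Conditioning successively for $s=t,\dots,1$ and using the ordinary CLT at time $0$ proves the first claim.

The second follows from $\hat\phi_{0:t|t}(h)-\phi_{0:t|t}(h)=(Z_t/\hat Z_t)\hat\gamma_{0:t}(H_h)$, from its analogue for $w\equiv1$, and from Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
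If the kernels are complete, then $\V^\star\equiv0$ and the limits follow from Theorem~\ref{thm:clt}. Conversely, suppose that $\V^\star(H_h)=0$ for all $h$, and let $a\in\mathcal N_s$ with $1\le s\le t$. By (\textbf{A2}), the time $s$ marginal of $\phi_{0:t|t}$ has a positive bounded density with respect to $\eta_s$. For $h=\psi(x_s)$, the covariance of $\psi$ and $a$ under this marginal is $\eta_s(f_sa)=\eta_s(a\,\Pi_sf_s)=0$. This holds for all bounded $\psi$, so $a$ is a.e.\ constant. As $\eta_s(a)=0$, we get $a=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Take $H=H_h$, let $a_s$ and $\mathcal S_N$ be as in \eqref{eq:linear}, and put $v=\V^\star(H_h)=\sum_{s=0}^t\eta_s(a_s^2)$. If $v=0$, take all the models equal to the given one. We now assume $v>0$.

\emph{Step 1: the models.} Choose $\alpha_N\in(0,1/4]$ tending to zero so slowly that $\alpha_N\sqrt N\to\infty$ and
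\[
r_N:=\alpha_N^{-2}\sum_{s=0}^t\eta_s\big(a_s^2\1_{\{|a_s|>\alpha_N\sqrt N\}}\big)\to0 .
\]
Let $\bar a_s=a_s\1_{\{|a_s|\le\alpha_N\sqrt N\}}$. As $a_0$ is bounded, we may take $N$ so large that $\bar a_0=a_0$. Put $\Theta_N=\alpha_N^{-1/2}$ and, for $1\le s\le t$,
\[
\zeta_s=\Theta_NN^{-1/2}\,|M_s[\bar a_s]|\le\alpha_N^{1/2}.
\]
Since $M_s[\bar a_s]=M_s[\bar a_s-a_s]$ a.e.,
\begin{equation}\label{eq:zeta}
\phi_{s-1}(\zeta_s)\le\Theta_NN^{-1/2}\eta_s(|a_s-\bar a_s|)\le r_N/N .
\end{equation}
For $|\theta|\le\Theta_N$, define the initial law $(1+\theta a_0/\sqrt N)M_0$ and, for $x,y\in\X$, the transition densities
\[
m_s^{N,\theta}(x,y)=m_s(x,y)\,\frac{1+\theta\bar a_s(y)/\sqrt N}{1+\zeta_s(x)} .
\]
The missing mass lies in $[0,2\zeta_s(x)]$ and is sent to an absorbing point $\partial$, where the potentials equal one. Since $|\theta\bar a_s|/\sqrt N\le\alpha_N^{1/2}\le1/2$, these are valid models and (i) holds.

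\emph{Step 2: the target.} Fix $\theta$. On $\X^{t+1}$, the new unnormalized path measure has density
\[
1+\frac\theta{\sqrt N}\sum_{s=0}^t\bar a_s(x_s)+O\Big(\frac1N\sum_{s=0}^ta_s(x_s)^2+\sum_{s=1}^t\zeta_s(x_{s-1})\Big)
\]
with respect to $\gamma_{0:t}$, where the implied constant depends only on $\theta$ and $t$. By (\textbf{A2}), the marginal of $\gamma_{0:t}$ at time $s$ is at most a multiple of $\eta_s$, and at most a multiple of $\phi_s$ if $s<t$. By \eqref{eq:zeta}, the remainder therefore has integral $O(1/N)$. The density is bounded by $2^{t+1}$, as are its analogues at earlier times, so the paths that visit $\partial$ have mass $O(\sum_s\phi_{s-1}(\zeta_s))=o(1/N)$. Thus the new likelihood tends to $Z_t$ and, by \eqref{eq:fs} and $\gamma_{0:t}(H_h)=0$,
\begin{equation}\label{eq:target}
\sqrt N\big\{\phi_{0:t|t}^{N,\theta}(h)-\phi_{0:t|t}(h)\big\}=\theta\sum_{s=0}^t\eta_s(f_s\bar a_s)+o(1)\longrightarrow\theta v .
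\end{equation}

\emph{Step 3: the law of the run.} Let $\P$ be the law of the particles, the ancestors and the seed up to time $t$ in the given model. Let $\Omega$ be the event that no particle visits $\partial$. On $\Omega$, the law $\P_{N,\theta}$ has density
\[
\Xi_\theta=\prod_{s=0}^t\prod_{i=1}^N\Big(1+\frac{\theta\bar a_s(\xi_s^i)}{\sqrt N}\Big)\prod_{s=1}^t\prod_{i=1}^N\Big(1+\zeta_s\big(\xi_{s-1}^{A_{s-1}^i}\big)\Big)^{-1}
\]
with respect to $\P$. By unbiasedness, Markov's inequality and \eqref{eq:zeta}, the two variables
\[
\gamma_s^N(1)\,\#\{i:\ \bar a_s(\xi_s^i)\ne a_s(\xi_s^i)\}\qquad\text{and}\qquad\gamma_s^N(1)\sum_i\zeta_s\big(\xi_{s-1}^{A_{s-1}^i}\big)
\]
have $\P$-mean at most $\gamma_s(1)r_N$. So the second double product in $\Xi_\theta$ tends to one in probability. Also, with probability tending to one, $\bar a_s=a_s$ at all particles. Since $\eta_s^N(a_s^2)\to\eta_s(a_s^2)$ and $|\bar a_s|/\sqrt N\le\alpha_N$, expanding the logarithm gives
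\begin{equation}\label{eq:lan}
\log\Xi_\theta=\theta\mathcal S_N-\theta^2v/2+o_\P(1),\qquad\mathcal S_N\Longrightarrow\mathrm N(0,v).
\end{equation}
The limit law of $\Xi_\theta$ has mean one. By Fatou's lemma, $\P_{N,\theta}(\Omega)=\E[\Xi_\theta]\to1$. Let $\P'_{N,\theta}=\P_{N,\theta}(\cdot\mid\Omega)$. As $\Xi_0\le1$ and $\Xi_0\to1$, the total variation distance between $\P'_{N,0}$ and $\P$ tends to zero. Hence the expansion \eqref{eq:lan} holds for $\log(\d\P'_{N,\theta}/\d\P'_{N,0})$ under $\P'_{N,0}$.

\emph{Step 4: conclusion.} On $\Omega$, the factor $1+\theta\bar a_s(y)/\sqrt N$ cancels in the backward weights. So $T_N$ is, on $\Omega$, a function of the particles, the ancestors and the seed that does not depend on $\theta$. Theorem~\ref{thm:lam} and \eqref{eq:target} give the bound (ii) for the laws $\P'_{N,\theta}$. It carries over to $\P_{N,\theta}$ because $\ell\ge0$ and $\P_{N,\theta}(\Omega)\to1$.

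If the $a_s$ are bounded, then for large $N$ we have $\bar a_s=a_s$ and $\zeta_s=0$ a.e. The backward weights are then a.s.\ those of the given model, so \eqref{eq:linear} applies. By \eqref{eq:lan} and Le Cam's third lemma, $\sqrt N\{\hat\phi_{0:t|t}(h)-\phi_{0:t|t}(h)\}\Longrightarrow\mathrm N(\theta v,v)$ under $\P_{N,\theta}$. Subtracting \eqref{eq:target} proves (iii). \qed

\subsection{Proofs of Theorem~\ref{thm:unif} and Corollary~\ref{cor:unif}}\label{pf:unif}
Here $c\le1$ and $C$ denote positive constants that depend only on $\sigma_\pm$ and $g_\pm$ and may change from line to line. For $s\ge1$, let $\hat p_s=\hat\phi_{s-1}M_s$, identified with its density, and set
\[
\tilde\eta_s=\frac1N\sum_iw_s^i\,\frac{\hat p_s(\xi_s^i)}{q_s(\xi_s^i)}\,\delta_{\xi_s^i},\qquad\Delta_s=\tilde\eta_s-\hat p_s .
\]
For $s=0$, set $\hat p_0=M_0$, $\tilde\eta_0=\eta_0^N$ and $\Delta_0=\tilde\eta_0-\hat p_0$. Formula \eqref{eq:density}, which holds for any weights, gives
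\begin{equation}\label{eq:recursion}
\hat\gamma_s=\hat\gamma_{s-1}(g_{s-1})\,\tilde\eta_s .
\end{equation}
Both $\hat p_s$ and $q_s$ take values in $[\sigma_-,\sigma_+]$, and $w_s^i\in[1/2,3/2]$. So the $N$ coefficients of $\tilde\eta_s$ and of $\hat\phi_s$ lie in $[c/N,C/N]$ at all times. The same holds for $\W_s^j$, $\beta_s(y,j)$ and $D_j$.

\begin{proposition}\label{prop:onestep}
Let $e_N=N^3\exp(-cN/\Lambda(k_+))$. In the setting of Theorem~\ref{thm:unif}, for $s\ge1$ and deterministic bounded $\psi$,
\[
\big|\E[\Delta_s(\psi)\mid\F_{s-1}]\big|\le Ce_N|\psi|_\infty,\qquad
\E[\Delta_s(\psi)^2\mid\F_{s-2}]\le C\Big\{\frac{\A_{s,k_-}(\psi)}N+e_N|\psi|_\infty^2\Big\}.
\]
\end{proposition}

\begin{proof}
Assume $|\psi|_\infty\le1$ and write $\Lambda=\Lambda(k_+)$, $\lambda=1/k_+$. We may assume $\Lambda\le N$, since otherwise $e_N\ge1$ while $|\Delta_s(\psi)|\le C$. Let $r=\hat p_s\psi$ and $f=r/q_s$. Then $|f|_\infty\le C$ and $\Delta_s(\psi)=(\hat q_s-q_s)(f)$.

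\emph{Step 1: comparison of norms.} We have $q_sBu=\int\mu(\d x)m_s(x,\cdot)$ with $\mu=\sum_j\W_{s-1}^ju_j\delta_{\xi_{s-1}^j}$, and $\|\mu\|_{\rm TV}^2\le C|u|^2/N$. By \eqref{eq:Lambda},
\[
|Bu|_\infty^2\le C\Lambda\{\|Bu\|_q^2+\lambda|u|^2/N\}.
\]
Apply Lemma~\ref{lem:operator} to the vectors $\beta_s(\xi_s^i)$, $i\in I$, given $\F_{s-1}$, with parameter $\lambda/N$. We get an event $E_I\in\mathcal G$ with $\P(E_I^c\mid\F_{s-1})\le C\Lambda e^{-cN/\Lambda}$ on which, for all $u$,
\begin{equation}\label{eq:MZ}
\|Bu\|_q\le C[u],\qquad|Bu|_\infty\le C\sqrt\Lambda\,[u],\qquad\text{where }[u]^2=\|Su\|_n^2+\lambda|u|_D^2=\langle u,(\Sigma+\lambda)u\rangle_D .
\end{equation}

\emph{Step 2: stability of the fit.} By \eqref{eq:poly}, $(x+\lambda)p_k(x)\le2$ on $[0,1]$. Hence
\begin{equation}\label{eq:stable}
[U_kv]^2=\langle v,P(P+\lambda)p_k(P)^2v\rangle_n\le2\|v\|_n^2,\qquad[u-U_kSu]^2=[(\Id-\Sigma)^ku]^2\le2|u|_D^2/k_- .
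\end{equation}
For $i\in I$, put $u'=(\Sigma+\lambda)p_k(\Sigma)u_i$, so that $[u']\le2[u_i]$. With $\mathsf e_i$ the $i$-th coordinate vector, $u_i=p_k(\Sigma)S^*\mathsf e_i$ and
\[
[u_i]^2=\langle u',S^*\mathsf e_i\rangle_D=Bu'(\xi_s^i)/n .
\]
On $E_I$, \eqref{eq:MZ} then gives $[u_i]\le C\sqrt\Lambda/n$. Therefore, on $E_I$,
\begin{equation}\label{eq:small}
|Bu_i|_\infty\le\frac{C\Lambda}n,\qquad n\|Bu_i\|_q^2\le\frac{C\Lambda}n,\qquad|u_i|_\infty^2\le Nk_+[u_i]^2\le\frac{Ck_+\Lambda}N .
\end{equation}

\emph{Step 3: stopping and clipping are rare.} Define $w^{\flat,i}=1+\1_{E_I}J_n^i$ for $i\in I$, and $q^\flat=N^{-1}\sum_iw^{\flat,i}\delta_{\xi_s^i}$. By \eqref{eq:small} and Bernstein's maximal inequality, on $E_I$,
\[
\P\big(\max_l|J_l^i|>1/4\mid\mathcal G\big)\le2e^{-cN/\Lambda}.
\]
If $k_+\Lambda\le cN$, then \eqref{eq:small} also gives $2|u_i|_\infty\le1/4$. So for both types of weights, $w_s=w^\flat$ outside an event of probability at most $CNe^{-cN/\Lambda}$ given $\F_{s-1}$. By \eqref{eq:small}, we always have $|w_s^i-w^{\flat,i}|\le C\Lambda\le CN$. The first two absolute moments of $(\hat q_s-q^\flat)(f)$ given $\F_{s-1}$ are thus at most $Ce_N$. Since $q^\flat(f)$ has conditional mean $q_s(f)$, the first inequality follows.

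\emph{Step 4: the variance of $q^\flat$.} Identity \eqref{eq:mart} holds for $q^\flat$ with $\1_{E_I}Lf$ in place of $L_lf$. For any $\F_{s-1}$-measurable $u$,
\[
f-Lf=(f-Bu)-BU_k(f-Bu)_I+B(u-U_kSu).
\]
Use \eqref{eq:MZ}, \eqref{eq:stable} and $\E[\|f-Bu\|_n^2\mid\F_{s-1}]=\|f-Bu\|_q^2$. This gives
\[
\E[(q^\flat-q_s)(f)^2\mid\F_{s-1}]\le\frac CN\min_u\Big\{\|f-Bu\|_q^2+\frac{|u|^2}{Nk_-}\Big\}+Ce_N .
\]
Put $\mathsf m_j=m_s(\xi_{s-1}^j,\cdot)\in\mathbf L_2(\nu)$ and substitute $b_j=N\W_{s-1}^ju_j$. The minimum is at most $C$ times
\[
\min_{b\in\R^N}\Big\{\Big\|r-\frac1N\sum_jb_j\mathsf m_j\Big\|_\nu^2+\frac{|b|^2}{Nk_-}\Big\}=\langle r,(\Id+k_-\Gamma^N)^{-1}r\rangle_\nu,\qquad\Gamma^N=\frac1N\sum_j\mathsf m_j\otimes\mathsf m_j,
\]
by the usual formula for ridge regression.

\emph{Step 5: averaging over the previous generation.} We argue as for random features \cite{Bach17}. Given $\F_{s-2}$, the $\xi_{s-1}^j$ are i.i.d.\ with a density in $[\sigma_-,\sigma_+]$. So $\E[\Gamma^N\mid\F_{s-2}]\succeq\sigma_-\Gamma_s$, and $\sigma_-\le1$. By \eqref{eq:Lambda} with $\mu=\chi\nu$,
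\[
\langle\mathsf m_j,\chi\rangle_\nu^2\le\Lambda\langle\chi,(\Gamma_s+\lambda)\chi\rangle_\nu .
\]
By Lemma~\ref{lem:operator}, $\Gamma^N+\lambda\succeq(\sigma_-/2)(\Gamma_s+\lambda)$ outside an event of conditional probability at most $Ce_N$. This inequality remains true when $\lambda$ is increased to $1/k_-$. Since inversion reverses the order, it implies
\[
\langle r,(\Id+k_-\Gamma^N)^{-1}r\rangle_\nu\le CK_{s,k_-}(r).
\]
On the exceptional event, the left-hand side is at most $\|r\|_\nu^2\le C$. Finally, $r$ is a convex combination of the $\mathsf m_j\psi$ with coefficients at most $C/N$. By convexity, $K_{s,k_-}(r)\le CN^{-1}\sum_jK_{s,k_-}(\mathsf m_j\psi)$, and the mean of this bound given $\F_{s-2}$ is at most $C\A_{s,k_-}(\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We insert Proposition~\ref{prop:onestep} in the standard telescoping argument \cite{DM04}. Since $\A_{s,k}$ is a nonnegative quadratic form, Jensen's inequality gives
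\begin{equation}\label{eq:jensen}
\A_{s,k}(g_sM_{s+1}[\chi])\le|\chi|_\infty^2\A(k).
\end{equation}
Set $G_{t+1}=1$ and $G_s=g_sM_{s+1}[G_{s+1}]$ for $s\le t$. By (\textbf{A3}), $\sup G_s\le C\inf G_s$. Hence $G_s$, $\tilde\eta_s(G_s)$ and $\hat p_s(G_s)$ all lie between $c|G_{s+1}|_\infty$ and $C|G_{s+1}|_\infty$.

Set $h_t=h$ and $h_s=M_{s+1}[G_{s+1}h_{s+1}]/M_{s+1}[G_{s+1}]$ for $s<t$. The Markov kernel in this formula dominates $\sigma_-/\sigma_+$ times a fixed probability. So the oscillation of $h_s$ is at most $2\rho^{t-s}$. Let $\Psi_s(\mu)=\mu(G_sh_s)/\mu(G_s)$. By \eqref{eq:recursion}, $\Psi_s(\hat p_s)=\Psi_{s-1}(\tilde\eta_{s-1})$. For any constants $\vartheta_s$, it follows that
\[
\hat\phi_t(h)-\phi_t(h)=\sum_{s=0}^t\{\Psi_s(\tilde\eta_s)-\Psi_s(\hat p_s)\}
=\sum_{s=0}^t\frac{\Delta_s(G_s\{h_s-\vartheta_s\})-\{\Psi_s(\hat p_s)-\vartheta_s\}\Delta_s(G_s)}{\tilde\eta_s(G_s)} .
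\]
Take $\vartheta_t=0$ and, for $s<t$, let $\vartheta_s$ be any value of $h_s$. Then $|\Psi_s(\hat p_s)-\vartheta_s|\le2\rho^{t-s}$. For $s<t$,
\[
G_s(h_s-\vartheta_s)=g_sM_{s+1}[G_{s+1}(h_{s+1}-\vartheta_s)],\qquad|h_{s+1}-\vartheta_s|_\infty\le2\rho^{t-s-1}.
\]
By Proposition~\ref{prop:onestep} and \eqref{eq:jensen}, the $s$-th term has $\mathbf L_2$ norm at most $C\rho^{t-s-1}\sqrt{\delta_N}$ for $1\le s<t$. The last term has norm at most $C\{\delta_N+\A^h(k_-)/N\}^{1/2}$. The term $s=0$ has norm at most $C\rho^t/\sqrt N$, because the initial sample is i.i.d. Summing proves \eqref{eq:uniffilter}.

For \eqref{eq:uniflik}, let $R_s=\hat\gamma_s(G_s)/Z_t$ and $R_{-1}=1$, so that $R_t=\hat Z_t/Z_t$. By \eqref{eq:recursion},
\[
R_s=R_{s-1}(1+X_s),\qquad X_s=\Delta_s(G_s)/\hat p_s(G_s),\qquad c\le1+X_s\le C .
\]
We have $\E R_0=1$ and $\E R_0^2\le1+C/N$. For $s\ge1$, Proposition~\ref{prop:onestep} and \eqref{eq:jensen} give $|\E[X_s\mid\F_{s-1}]|\le C\delta_N$ and
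\[
\E[R_{s-1}^2X_s^2]\le C\,\E\big[R_{s-2}^2\,\E[X_s^2\mid\F_{s-2}]\big]\le C\delta_N\E[R_{s-2}^2]\le C\delta_N\E[R_{s-1}^2].
\]
Thus $\E R_s^2\le(1+C\delta_N)\E R_{s-1}^2$ and $\E R_s\ge(1-C\delta_N)_+\E R_{s-1}$. Consequently
\[
\E[(R_t-1)^2]\le e^{C(1/N+t\delta_N)}-1+2Ct\delta_N,
\]
which gives \eqref{eq:uniflik} after increasing $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
Under (\textbf{A3}), $\hat\eps\le C/N$ and the entries of $S^*$ are at most $C/n$. So $|U_kv|_\infty\le C\|p_k(P)v\|_n\le Ck|v|_\infty$. Rule \eqref{eq:k} therefore takes values in $[cN^{1/4},N^{1/4}]$. Since $\Lambda(N^{1/4})\le\sigma_+^2N^{1/4}$, Theorem~\ref{thm:unif} applies for large $N$, and the exponential term of $\delta_N$ is $o(1/N)$.

The densities of $\eta_s$ and $\phi_s$ are bounded above and below, so completeness means that $\Gamma=\Gamma_s$ is injective. Write $K_k=K_{s,k}$. By the spectral theorem, $K_k(r)\to0$ as $k\to\infty$ for each $r$. By dominated convergence, for each $g\in\mathbf L_2(\nu)$,
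\[
\Big\{\iint K_k\big(m(x,\cdot)\,g\,m(\cdot,z)\big)\nu(\d x)\nu(\d z)\Big\}^{1/2}\longrightarrow0 .
\]
These are seminorms in $g$ bounded by $\sigma_+^2\|g\|_\nu$, so the convergence is uniform on compact sets. Hence $\A(k)\to0$, and likewise $\A^h(k)\to0$. Thus $N\delta_N\to0$. Both claims follow, with $\omega_N=(N\delta_N)^{-1/2}$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:gauss} and \ref{prop:torus}}\label{pf:ex}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $a\in\mathcal N_s$. For $\phi_{s-1}$-a.e.\ $x$, the Laplace transform of $y\mapsto a(y)e^{-\langle y,Q^{-1}y\rangle/2}$ converges absolutely and vanishes at $Q^{-1}\Phi(x)$. By assumption, it therefore does so on a set of positive Lebesgue measure. Its domain of absolute convergence is convex, hence has nonempty interior and a null boundary. The transform is real analytic in the interior and vanishes on a subset of positive measure, so it vanishes throughout the interior. By uniqueness of Laplace transforms, $a=0$.
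\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
Constants may now depend on the model and on $h$. Let $\kappa=2\pi^2\sigma^2$ and $R=N^{1/(d+1)}$, so that $k=\lceil e^{\kappa R^2}\rceil$. We have $m_s(x,y)=\varphi(y-\Phi(x))$, where $\varphi$ is even and has Fourier coefficients $e^{-\kappa|j|^2}$, $j\in\mathbb Z^d$. Since $\Phi$ is Lipschitz and onto, $\nu(E)\le C\nu(\Phi^{-1}E)$ for every Borel set $E$. Hence
\begin{equation}\label{eq:onto}
\|\chi\|_\nu\le C\|\chi\circ\Phi\|_\nu .
\end{equation}

Let $\mu$ be a finite signed measure. Splitting the Fourier series of $\varphi*\mu$ at $|j|=R$ and using the Cauchy--Schwarz inequality,
\[
|\varphi*\mu|_\infty\le(3R)^{d/2}\|\varphi*\mu\|_\nu+Ce^{-\kappa R^2/2}\|\mu\|_{\rm TV}.
\]
The two functions in \eqref{eq:Lambda} are $\varphi*(\mu\circ\Phi^{-1})$ and $(\varphi*\mu)\circ\Phi$. With \eqref{eq:onto}, we get $\Lambda(k)\le CR^d$, so $N/\Lambda(k)\ge cR$.

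By \eqref{eq:onto} again, $\Gamma_s$ dominates $c$ times the Fourier multiplier $e^{-2\kappa|j|^2}$. If $r$ has Fourier coefficients $r_j$, then
\[
K_{s,k}(r)\le C\sum_j\frac{|r_j|^2}{1+ke^{-2\kappa|j|^2}}\le Ce^{-\kappa R^2/2}\|r\|_\nu^2+C\sum_{|j|>R/2}|r_j|^2 .
\]
The functions $m_s(x,\cdot)g_sm_{s+1}(\cdot,z)$ and $m_s(x,\cdot)g_sh$ have holomorphic extensions to a fixed neighbourhood of $\X$, bounded uniformly in $s$, $x$ and $z$. Their Fourier coefficients are thus at most $Ce^{-c|j|}$. Hence $\A(k)+\A^h(k)\le Ce^{-cR}$ and $\delta_N\le Ce^{-cR}$. Theorem~\ref{thm:unif} concludes.
\end{proof}

\section{Technical results}\label{sec:tech}

The first lemma combines symmetrization \cite[Lemma 2.3.1]{VW96} with the contraction principle \cite[Theorem 4.12]{LT91}, applied to $x\mapsto x^2/(2b)$ on $[-b,b]$.

\begin{lemma}\label{lem:rademacher}
Let $Y_1,\dots,Y_n$ be i.i.d.\ with law $q$, and let $\varsigma_1,\dots,\varsigma_n$ be independent random signs. Let $\mathcal E$ be a class of functions bounded by $b$ that is separable for the supremum norm. Then
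\[
\E\sup_{e\in\mathcal E}\Big|\frac1n\sum_ie(Y_i)^2-q(e^2)\Big|\le8b\,\E\sup_{e\in\mathcal E}\Big|\frac1n\sum_i\varsigma_ie(Y_i)\Big| .
\]
\end{lemma}

The next result is the one-dimensional case of the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW96}.

\begin{thm}\label{thm:lam}
Let $v>0$. Suppose that, for each $\theta\in\R$ and under $P_{N,0}$,
\[
\log(\d P_{N,\theta}/\d P_{N,0})=\theta\mathcal S_N-\theta^2v/2+o_P(1),\qquad\mathcal S_N\Longrightarrow\mathrm N(0,v).
\]
Let $\psi_N(\theta)$ be real numbers with $\sqrt N\{\psi_N(\theta)-\psi_N(0)\}\to\theta v$. Then, for all statistics $T_N$ and all $\ell$ as in Theorem~\ref{thm:lower},
\[
\sup_{E\subset\R\ \mathrm{finite}}\liminf_{N\to\infty}\max_{\theta\in E}\int\ell\big(\sqrt N\{T_N-\psi_N(\theta)\}\big)\,\d P_{N,\theta}\ge\int\ell\,\d\mathrm N(0,v).
\]
\end{thm}

\begin{lemma}\label{lem:operator}
Let $z_1,\dots,z_n$ be bounded i.i.d.\ elements of a separable Hilbert space. Put $\Gamma=\E[z_1\otimes z_1]$ and $\Gamma_n=n^{-1}\sum_iz_i\otimes z_i$. Let $\lambda>0$ and $\Lambda\ge1$ be such that, almost surely, $\langle z_1,\chi\rangle^2\le\Lambda\langle\chi,(\Gamma+\lambda)\chi\rangle$ for all $\chi$. Then $\Gamma+\lambda\preceq2(\Gamma_n+\lambda)$ with probability at least $1-8\Lambda e^{-n/(18\Lambda)}$.
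\end{lemma}

\begin{proof}
We may assume $n\ge18\Lambda$, since otherwise the claim is empty. Let $\bar z_i=(\Gamma+\lambda)^{-1/2}z_i$ and $A=\E[\bar z_1\otimes\bar z_1]$. Then $\|\bar z_i\|^2\le\Lambda$, $A\preceq\Id$ and $\mathrm{tr}A\le\Lambda$. The operators $X_i=A-\bar z_i\otimes\bar z_i$ are centered, with $X_i\preceq\Id$ and $\E X_i^2\preceq\Lambda A$. The conclusion can fail only if $\lambda_{\max}(\sum_iX_i)>n/2$.

In finite dimension we use \cite[Theorem 7.7.1]{Tro15}. It states that, for independent centered symmetric matrices $X_i\preceq\Id$, for $V\succeq\sum_i\E X_i^2$ with operator norm $v$, and for $x\ge\sqrt v+1/3$,
\[
\P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big)\le\frac{4\,\mathrm{tr}V}v\exp\Big(-\frac{x^2/2}{v+x/3}\Big).
\]
Take $V=n\Lambda(A+e\otimes e)$ with $e$ a unit vector, and $x=n/2$. Then $n\Lambda\le v\le2n\Lambda$ and $\mathrm{tr}V/v\le2\Lambda$, and the bound follows.

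In general, apply this to the projections of the $\bar z_i$ on an increasing sequence of finite-dimensional subspaces with dense union. The corresponding events increase to $\{\lambda_{\max}(\sum_iX_i)>n/2\}$.
\end{proof}

\end{document}
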